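# Correlation-Adjusted Regression Survival Scores with More Markers than Patients: Minimax Rates and an $n\log^2 n$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background.* Correlation-adjusted regression survival (CARS) scores rank genetic markers by their association with survival after de-correlation. They are intended for studies in which the number of markers $d$ far exceeds the sample size $n$, but their original consistency proof keeps $d$ fixed.

*Methods.* We consider markers that are linear combinations of independent sub-Gaussian variables, a sub-Gaussian log survival time, and standardized regression coefficients of bounded Euclidean norm. Censoring is independent and satisfies a weak moment condition. The correlation matrix is unknown and may be singular. We estimate the scores by a signed mixture of shrinkage estimators and prove matching lower bounds.

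*Results.* For $d\ge(1+\varepsilon)n$, the minimax error in the maximum norm is of order $\min\{1,\sqrt{d/n}/\log n\}$. Uniformly consistent estimation is possible if and only if $d=o(n\log^2n)$. We also determine the rate under every bound $b\ge3$ on the largest eigenvalue of the correlation matrix. For fixed $b$, the threshold becomes $d\le n^{1+o(1)}$. The lower bounds hold even for uncensored Gaussian data with a single, known influential marker. The usual shrinkage estimator is not uniformly consistent once $d\ge(1+\varepsilon)n$.

*Conclusions.* Under these assumptions, CARS scores can be estimated from far fewer patients than markers. Without further information on the correlations, the limit is a factor of order $\log^2n$.

**Keywords:** Biomarker discovery; De-correlation; Inverse probability weighting; Minimax estimation; Survival modeling

## 1. Introduction

Molecular studies in cancer research typically measure thousands of markers on a few hundred patients. Before a survival model is fitted, the markers are ranked and most of them are discarded. Rankings by marginal association (Fan and Lv, 2008) are easy to compute, but they tend to fill the list with correlated markers that carry the same information.

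The correlation-adjusted regression (CAR) score of Zuber and Strimmer (2011) was designed to avoid this. It multiplies the vector of marginal correlations by the inverse square root of the marker correlation matrix. Welchowski, Zuber and Schmid (2018) extended it to right-censored outcomes. Their CARS estimator combines inverse-probability-of-censoring (IPC) weights with the shrinkage correlation estimator of Schäfer and Strimmer (2005). They proved consistency for fixed $d$ and applied the method to data with 22 and 44 times as many genes as patients.

In such data the sample correlation matrix is singular, and exact de-correlation of the sample is impossible (see Nouraie and Muller, 2026). It is then unclear whether the population scores can be recovered at all. Strong correlations, which motivate the method, add to the difficulty: the eigenvalues of a correlation matrix can lie anywhere between $0$ and $d$.

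Related functionals have been studied under spectral restrictions. Koltchinskii (2021) treated smooth functions of a covariance matrix when $d$ is much smaller than $n$. Kong and Valiant (2018) showed that explained variance can be estimated from $o(d)$ observations when the spectrum is bounded, and gave lower bounds at fixed accuracy. The closest work is Lu (2026), who found the minimax rate for one coefficient in dense linear regression when both $d/n>1$ and the condition number are bounded. His Remark 3.8 suggests, without proof, that the limit of consistency for that problem is $d=n^{1+o(1)}$. These results do not cover CARS scores with $d>n$, and they do not give a threshold for unrestricted correlation matrices.

Several of our tools come from this literature. Polynomial approximation paired with moment matching is the established approach to non-smooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016), and Kong and Valiant (2018) used it for covariance functionals. Like the estimator of Lu (2026), ours combines calibrated ridge resolvents. The calibration is a standard device of random matrix theory (Bai and Silverstein, 2010; Knowles and Yin, 2017; Cheng and Montanari, 2024).

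This paper determines how accurately CARS scores can be estimated when there are more markers than patients. Section 2.1 defines the model, and Section 2.2 constructs the estimator. Section 3 states its error bound, a matching lower bound for all estimators, and the failure of ordinary shrinkage. Section 4 discusses the findings. Proofs are given in the Appendix.

## 2. Methods

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.1 Population level

Let $x=(X_1,\dots,X_d)^\top$ be markers with unknown means, unknown positive variances and correlation matrix $P$. Let $Y=\log T$ be the log survival time, and let $r$ be the vector of correlations between $x$ and $Y$. Standardized regression coefficients are solutions of $P\beta=r$. The vector of CARS scores is
$$\theta=P^{-1/2}r=P^{1/2}\beta .$$
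The second expression also applies to singular $P$ and does not depend on the choice of $\beta$. The quantity $|\theta|^2\le1$ is the proportion of variance explained by the best linear predictor.

Let $C\in(0,\infty]$ be the censoring time, and put $G(y)=\Pr(\log C>y)$. Fix a constant $B\ge3$. For $b\in[3,\infty]$, let $\mathcal M(d,b)$ be the class of models with $\|P\|\le b$ that satisfy the following conditions.

* **(C1)** $x=\mathrm Ex+Az$ for a $d\times d$ matrix $A$, where $z$ has independent standardized coordinates with sub-Gaussian norms at most $B$.
* **(C2)** $Y$ has a continuous distribution, sub-Gaussian norm at most $B$, and variance at least $1/B$. Some solution of $P\beta=r$ satisfies $|\beta|\le B$.
* **(C3)** $C$ is independent of $(z,T)$, has no finite atoms, and $\mathrm E\,G(Y)^{-1/B}\le B$.

For $b=\infty$, every correlation matrix is allowed. Neither sparsity nor a regression model for $Y$ is assumed. The bound on $\beta$ is automatic if the smallest eigenvalue of $P$ is at least $B^{-2}$. For suitable $B$, the moment condition in (C3) holds whenever $G(Y)$ is bounded away from zero. It also holds for log-normal survival with log-normal censoring, where $G(Y)$ is not bounded away from zero.

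The results are expressed through
$$\gamma=\max\{1,d/n\},\qquad \omega=\min\{b,\gamma\},\qquad 
\rho=\min\left\{1,\ \frac{\sqrt\omega\,\log(e\gamma/\omega)}{\log n}\right\}.\tag{1}$$

### 2.2 Sample level

We observe $n$ independent copies of $x$, $\tilde Y=\log\min(T,C)$ and $\Delta=I(T\le C)$. Split the sample into three parts of nearly equal size. From the first part, compute the sample standard deviations $s_1,\dots,s_d$ of the markers.

*Estimation of the correlation vector.* On the third part, of size $n_3$, let $\hat G$ be the Kaplan–Meier estimator of $G$. Define truncated IPC weights
$$\hat w_i=\Delta_i/\max\{\hat G(\tilde Y_i),n^{-1/16}\}.$$
With sums and the means $\bar X_j$ taken over this part, put
$$\bar Y_w=\frac1{n_3}\sum_i\hat w_i\tilde Y_i,\qquad s_w^2=\frac1{n_3}\sum_i\hat w_i(\tilde Y_i-\bar Y_w)^2,\qquad
\hat r_j=\frac{\sum_i\hat w_i(X_{ij}-\bar X_j)(\tilde Y_i-\bar Y_w)}{n_3\,s_j\,s_w}.$$
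Apart from splitting and truncation, this is the estimator of Welchowski et al. (2018).

*Calibrated shrinkage.* Arrange the second part in $n_2$ pairs. Let $y_i$ be the difference of the two marker vectors in pair $i$, with coordinate $j$ divided by $\sqrt2s_j$. Put $S=n_2^{-1}\sum_iy_iy_i^\top$.

Let $\kappa_0=C_0\gamma$ for a large constant $C_0$. For $\kappa\ge\kappa_0$, let $\hat\tau=\hat\tau(\kappa)$ be the solution in $[1/2,1]$ of
$$\tau=1-n_2^{-1}\operatorname{tr}\{S(S+\tau\kappa I)^{-1}\},\tag{2}$$
and put $\hat\tau=1$ if there is no unique solution. Define
$$\hat Q(\kappa)=\hat\tau\,(S+\hat\tau\kappa I)^{-1}.$$
This is a multiple of the inverse of a shrinkage matrix $\lambda I+(1-\lambda)S$. It serves as an estimator of $(P+\kappa I)^{-1}$.

*Extrapolation to zero shrinkage.* In the identity
$$t^{-1/2}=\frac1\pi\int_0^\infty\frac{\kappa^{-1/2}}{t+\kappa}\,d\kappa,\tag{3}$$
only the range $\kappa\ge\kappa_0$ is directly accessible. We replace the remaining range by $K$ point masses. For a small constant $c_0$, put
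$$K=\left\lfloor\frac{c_0\log n}{\log(e\gamma/\omega)}\right\rfloor,\qquad b'=\min\{2b,8\kappa_0\},\qquad\kappa_i=\kappa_0(1+i/K),\quad i=1,\dots,K.$$
With $\mathsf T_K$ the Chebyshev polynomial of the first kind, define
$$\varphi(t)=\mathsf T_K(1-2t/b')\prod_{i=1}^K\frac{\kappa_i}{t+\kappa_i}.$$
Let $\nu$ be the signed measure with density $\kappa^{-1/2}/\pi$ on $[\kappa_0,n^8]$ and additional masses
$$\nu_i=\frac{\operatorname{Res}_{t=-\kappa_i}\varphi}{\pi}\int_0^{\kappa_0}\frac{\kappa^{-1/2}\,d\kappa}{\varphi(-\kappa)(\kappa_i-\kappa)}$$
at $\kappa_1,\dots,\kappa_K$. The *extrapolated CARS estimator* is
$$\hat\theta=\int\hat Q(\kappa)\,\hat r\;\nu(d\kappa),\tag{4}$$
with each coordinate clipped to $[-1,1]$. If $K=0$ or $d>n^2$, put $\hat\theta=0$. Computing (4) requires one eigendecomposition of $S$ and one-dimensional integrals.

## 3. Results

Throughout, $n\to\infty$, and $d$ and $b\in[3,\infty]$ may depend on $n$.

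### 3.1 Accuracy of the extrapolated scores

**Theorem 1.** *There are constants $C_0,c_0,C_1$, depending only on $B$, such that the estimator (4) satisfies*
$$\sup_{\mathcal M(d,b)}\Pr\Big(\max_j|\hat\theta_j-\theta_j|>C_1\rho\Big)\to0.$$

Suppose that markers are selected when $|\hat\theta_j|\ge\phi$, where $\phi>C_1\rho$. With probability tending to one, the list contains every marker with $|\theta_j|\ge\phi+C_1\rho$ and none with $|\theta_j|<\phi-C_1\rho$. Since $|\theta|\le1$, it then has at most $(\phi-C_1\rho)^{-2}$ entries.

### 3.2 A lower bound for all methods

Let $\mathcal G(d,b)\subset\mathcal M(d,b)$ consist of the models with centered Gaussian markers, $\operatorname{Var}X_1=1$, no censoring, and
$$\log T=X_1+\epsilon,\qquad\epsilon\sim N(0,1)\text{ independent of }x.$$
In this subclass only the marker distribution is unknown.

**Theorem 2.** *Fix $\varepsilon>0$ and let $d\ge(1+\varepsilon)n$.*

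*(a) There is $c=c(\varepsilon)>0$ with the following property. Every rule for deciding which of $|\theta_2|$ and $|\theta_3|$ is larger errs with probability at least $1/2-o(1)$ in some model of $\mathcal G(d,b)$ in which these two numbers differ by at least $c\rho$. Consequently,*
$$\inf_{\tilde\theta}\sup_{\mathcal G(d,b)}\Pr\Big(\max_j|\tilde\theta_j-\theta_j|\ge c\rho/2\Big)\ge\frac12-o(1),$$
*where the infimum is over all estimators.*

*(b) Suppose also that $\rho\ge\rho_0$ for a fixed $\rho_0>0$, and fix $a\in(0,1)$. Then (a) remains true among models with $\lambda_{\min}(P)\ge a$, with $c=c(\varepsilon,a,\rho_0)$.*

Thus $\rho$ is the minimax rate over $\mathcal M(d,b)$ for $d\ge(1+\varepsilon)n$.

### 3.3 The consistency threshold

Call an estimator *uniformly consistent* if its maximum error tends to zero in probability, uniformly over the class.

**Corollary 3.** *A uniformly consistent estimator over $\mathcal M(d,b)$ exists if and only if $\rho\to0$. In particular:*

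* *for $b=\infty$, one exists if and only if $d=o(n\log^2n)$;*
* *for fixed finite $b\ge3$, one exists if and only if $d\le n^{1+o(1)}$.*

*These conditions are unchanged if $\lambda_{\min}(P)\ge a$ is also assumed, for any fixed $a<1$.*

*Proof.* Sufficiency is Theorem 1. If $\rho$ is bounded away from zero along a subsequence, then $d/n\to\infty$ along it, and Theorem 2 applies. The special cases follow from (1). ∎

### 3.4 Comparison with ordinary shrinkage

The original CARS estimator is $\{\lambda I+(1-\lambda)R\}^{-1/2}R_{X,Y}$. Here $R$ is the sample correlation matrix, $R_{X,Y}$ is the IPC-weighted correlation vector, and $\lambda$ is computed from the markers.

**Proposition 4.** *Let $d\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$. No rule for choosing $\lambda\in(0,1]$ from the marker data makes this estimator uniformly consistent over $\mathcal M(d,3)$.*

## 4. Summary and discussion

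Under (C1)–(C3), the number of markers for which CARS scores can be estimated uniformly is $o(n\log^2n)$. Ordinary shrinkage already fails at $d=(1+\varepsilon)n$, and extrapolation in the shrinkage intensity covers the whole remaining range. Censoring of the kind in (C3) changes only the constants. Knowing the regression model does not improve the rate either. The worst-case difficulty lies in the de-correlation step.

The applications of Welchowski et al. (2018) have $(n,d)=(281,6100)$ and $(502,22283)$, for which $n\log^2n$ is about $8900$ and $19400$. Both are of the order of the threshold. Our constants are not optimized, so this comparison is only indicative, and we make no claim about the finite-sample performance of (4).

The lower bounds are worst-case statements. Sparse or banded correlation matrices may permit much larger $d$. The bounds also concern the scores and their ranking, not the support of $\beta$. Finally, (C3) excludes a follow-up that ends before the largest possible survival times, and the tuning of (4) uses $B$ and $b$. Sharp constants and covariate-dependent censoring are topics for further work.

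## Appendix

## A. Proof of the upper bound

The proof treats the approximation error, the shrinkage matrices, the IPC weights and the standardization in turn, and then combines them. Constants depend only on $B$ and, where indicated, on a moment order $p$. All stochastic bounds are uniform over the class.

If $K=0$ or $d>n^2$, then $\rho$ is bounded below and Theorem 1 is trivial. We therefore assume $K\ge1$ and $d\le n^2$.

Let $\sigma_j$ be the standard deviation of $X_j$, and put $D=\operatorname{diag}(\sigma_j/s_j)$. By Bernstein's inequality, $\|D-I\|\le n^{-1/3}$ with probability tending to one. Condition on a first part of the sample for which this holds, and put
$$A'=\operatorname{diag}(s_j^{-1})A,\qquad\Sigma=A'A'^\top=DPD,\qquad\beta'=D^{-1}\beta.$$
For large $n$ we have $\operatorname{tr}\Sigma\le2d$, $\|\Sigma\|\le2\min\{b,n^2\}$ and $|\beta'|\le2B$.

### A.1 Approximation of the square root

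Put $q(t)=\int(t+\kappa)^{-1}\nu(d\kappa)$ and $V=\int\kappa^{-1/2}|\nu|(d\kappa)$.

**Lemma A.1.** *For $0\le t\le2\min\{b,n^2\}$ and an absolute constant $C'$,*
$$|tq(t)-\sqrt t|\le\frac{\sqrt{b'}}K+\frac2{n^2},\qquad V\le3\log n+(C'\kappa_0/b')^K.$$

*Proof.* Clearly $|\varphi|\le1$ on $[0,b']$. If $b'<t\le2b$, then $b'=8\kappa_0$, and $\mathsf T_K(y)\le(2y)^K$ for $y\ge1$ gives
$$|\varphi(t)|\le(4t/b')^K(2\kappa_0/t)^K=1.$$
For $0\le\kappa\le\kappa_0$, convexity of $\mathsf T_K$ on $[1,\infty)$ gives $\varphi(-\kappa)\ge1+2K^2\kappa/b'$.

The rational function $\{1-\varphi(t)/\varphi(-\kappa)\}/(t+\kappa)$ vanishes at infinity. Its only poles are simple ones at $-\kappa_1,\dots,-\kappa_K$. Hence
$$\frac1{t+\kappa}=\frac{\varphi(t)}{\varphi(-\kappa)(t+\kappa)}+\sum_{i=1}^K\frac{\operatorname{Res}_{-\kappa_i}\varphi}{\varphi(-\kappa)(\kappa_i-\kappa)}\,\frac1{t+\kappa_i}.$$
Inserting this in (3) for $\kappa\le\kappa_0$ yields
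$$|tq(t)-\sqrt t|\le\frac1\pi\int_0^\infty\frac{\kappa^{-1/2}d\kappa}{1+2K^2\kappa/b'}+\frac t\pi\int_{n^8}^\infty\kappa^{-3/2}d\kappa\le\frac{\sqrt{b'}}K+\frac2{n^2}.$$

The density part of $\nu$ contributes at most $3\log n$ to $V$. For the point masses, use $\mathsf T_K(1+2\kappa_i/b')\le(24\kappa_0/b')^K$ and
$$\sum_i\prod_{k\ne i}\frac{\kappa_k}{|\kappa_k-\kappa_i|}\le\sum_i\frac{(2K)^{K-1}}{(i-1)!(K-i)!}\le(4e)^K.$$
The absolute residues therefore sum to at most $2\kappa_0(96e\kappa_0/b')^K$. Since $\kappa_i-\kappa\ge\kappa_0/K$, we obtain $\sum_i|\nu_i|\le2K\sqrt{\kappa_0}\,(96e\kappa_0/b')^K$. ∎

### A.2 Accuracy of calibrated shrinkage

We use the following bound (Koltchinskii and Lounici, 2017). Consider $N$ independent copies of a centered vector whose linear forms have sub-Gaussian norms bounded by a constant times their standard deviations. If its covariance $\Omega$ satisfies $\|\Omega\|\le1$, then with probability at least $1-2e^{-u}$ the sample second-moment matrix is within
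$$C'\left\{\sqrt{(\operatorname{tr}\Omega+u)/N}+(\operatorname{tr}\Omega+u)/N\right\}$$
of $\Omega$ in operator norm.

**Lemma A.2.** *Let $C_0$ be sufficiently large. For $\kappa\ge\kappa_0$, put $E_\kappa=(\Sigma+\kappa I)^{1/2}\hat Q(\kappa)(\Sigma+\kappa I)^{1/2}$. For all fixed unit vectors $\xi,\xi'$ and every $p\ge2$,*
$$\big\|\,\|E_\kappa\|\,\big\|_p\le C_p,\qquad\|\xi^\top(E_\kappa-I)\xi'\|_p\le C_pn^{-1/2}.$$

*Proof.* Write $N=n_2$ and $\tilde y_i=(\Sigma+\kappa I)^{-1/2}y_i$. Let $\tilde S$ be the sample second-moment matrix of the $\tilde y_i$, and put
$$\Omega=\Sigma(\Sigma+\kappa I)^{-1},\qquad\Lambda=I-\Omega,\qquad\tau=1-\operatorname{tr}\Omega/N.$$
Then $E_\kappa=\hat\tau(\tilde S+\hat\tau\Lambda)^{-1}$ and $\operatorname{tr}\Omega/N=O(1/C_0)$. Let $\mathcal R=(\tilde S+\tau\Lambda)^{-1}$, and let $\mathcal R_i$ be the same inverse with $\tilde y_i\tilde y_i^\top/N$ removed.

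For large $C_0$ we have $\tau\ge1/2$. Moreover, outside an event of probability $O(e^{-c'n})$:

* $\tilde S$ and all its leave-one-out versions are within $1/4$ of $\Omega$, by the bound above;
* $\operatorname{tr}S\le N\kappa/8$, by Bernstein's inequality.

On this good event, $E_\kappa$, $\mathcal R$ and $\mathcal R_i$ have norms at most $4$. Their norms never exceed $2\|\Lambda^{-1}\|=O(n)$. All three norms are thus bounded in every $L^p$, which proves the first assertion.

*Concentration.* Put $\alpha_i=\tilde y_i^\top\mathcal R_i\tilde y_i/N\ge0$. The Sherman–Morrison formula gives
$$\mathcal R-\mathcal R_i=-\frac{\mathcal R_i\tilde y_i\tilde y_i^\top\mathcal R_i}{N(1+\alpha_i)},\qquad\mathcal R\tilde y_i=\frac{\mathcal R_i\tilde y_i}{1+\alpha_i}.\tag{5}$$
For a fixed matrix $M$ of nuclear norm at most one, it follows that $\|\operatorname{tr}M(\mathcal R-\mathcal R_i)\|_p=O(1/n)$. Burkholder's inequality, applied to the martingale that reveals the observations successively, gives
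$$\|\operatorname{tr}M(\mathcal R-\mathrm E\mathcal R)\|_p=O(n^{-1/2}).\tag{6}$$
The Hanson–Wright inequality gives $\|\alpha_i-\operatorname{tr}(\Omega\mathcal R_i)/N\|_p=O(n^{-1/2})$. Taking $M=\Omega/N$ above, we obtain $\|\alpha_i-\alpha\|_p=O(n^{-1/2})$, where $\alpha=\mathrm E\operatorname{tr}(\Omega\mathcal R)/N=O(1)$.

*Expectation.* Put $\tau'=1/(1+\alpha)$. Take expectations of bilinear forms in $I=\mathcal R\tilde S+\tau\mathcal R\Lambda$, and use (5). This gives $I=(\mathrm E\mathcal R)(\tau'\Omega+\tau\Lambda)+O(n^{-1/2})$ in operator norm, so
$$\mathrm E\mathcal R=(\tau'\Omega+\tau\Lambda)^{-1}+O(n^{-1/2}).$$
Substitute this in $1-\tau'=\tau'\alpha$ and subtract $1-\tau=\operatorname{tr}\Omega/N$. The result is
$$(\tau-\tau')\Big[1+N^{-1}\operatorname{tr}\{\Omega\Lambda(\tau'\Omega+\tau\Lambda)^{-1}\}\Big]=O(n^{-1/2}).$$
The bracket is at least one. Hence $\tau'=\tau+O(n^{-1/2})$ and $\tau\,\mathrm E\mathcal R=I+O(n^{-1/2})$.

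*Calibration.* On the good event, the right side of (2) maps $[1/2,1]$ into itself, with derivative between $0$ and $4\operatorname{tr}S/(N\kappa)\le1/2$. At $\tau$ its value is
$$N^{-1}\sum_i(1+\alpha_i)^{-1}=\tau+O_{L^p}(n^{-1/2}).$$
So on this event $\hat\tau$ is the unique fixed point, $\hat\tau-\tau=O_{L^p}(n^{-1/2})$, and $\|E_\kappa-\tau\mathcal R\|=O(|\hat\tau-\tau|)$. The complement of the event contributes an exponentially small amount. Together with (6), this proves the second assertion. ∎

### A.3 Accuracy of the IPC-weighted correlations

Let $\zeta=\operatorname{Cov}(z,Y)/\operatorname{sd}(Y)$. Then $|\zeta|\le1$ and $A'\zeta=\Sigma\beta'$. Also $\hat r=A'\hat\zeta$, where
$$\hat\zeta=\frac1{n_3s_w}\sum_i\hat w_i(z_i-\bar z)(\tilde Y_i-\bar Y_w).$$

**Lemma A.3.** *There is $c_1\in(0,1/4)$ such that, for any fixed unit vectors $\xi_1,\dots,\xi_d$, we have $\max_j|\xi_j^\top(\hat\zeta-\zeta)|\le n^{-c_1}$ with probability tending to one, uniformly in the vectors.*

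*Proof.* Put $\eta=n^{-1/16}$ and $w_i=\Delta_i/\max\{G(Y_i),\eta\}$. Let $\bar F$ be the survivor function of $Y$. The inequality of Bitouzé, Laurent and Massart (1999), with the roles of survival and censoring exchanged, states that
$$\Pr\Big(\sqrt{n_3}\sup_y\bar F(y)|\hat G(y)-G(y)|>u\Big)\le2.5\,e^{-2u^2+C'u}$$
for an absolute constant $C'$. Since $\bar F(Y_i)$ is uniformly distributed,
$$\frac1{n_3}\sum_i(\hat w_i-w_i)^2\le\frac{O_P(\eta^{-4})}{n_3}\sum_i\min\Big\{1,\frac1{n\bar F(Y_i)^2}\Big\}=O_P(n^{-1/4}).$$

Let $f(z,Y)$ range over $1$, $Y$, $Y^2$, $\xi_j^\top z$ and $Y\xi_j^\top z$. These $O(n^2)$ functions have uniformly bounded moments of each order. The error of $n_3^{-1}\sum_i\hat w_if(z_i,Y_i)$ as an estimate of $\mathrm Ef$ has three parts.

1. Replacing $\hat w_i$ by $w_i$ costs $O_P(n^{-1/8})$ times the empirical root mean square of $f$.
2. The centered average with weights $w_i$ has $L^p$ norm $O(\eta^{-1}n^{-1/2})$.
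3. The conditional mean $\mathrm E(w\mid z,Y)$ lies in $[0,1]$ and equals one when $G(Y)\ge\eta$. By (C3), the bias is at most $\|f\|_2(B\eta^{1/B})^{1/2}$.

Markov's inequality with large $p$ makes all these errors smaller than a fixed negative power of $n$ simultaneously. The same holds for the means $\xi_j^\top\bar z$. Finally, $\xi_j^\top\hat\zeta$ is a function of these averages that is Lipschitz near their expectations, because $\operatorname{Var}Y\ge1/B$. ∎

### A.4 Effect of standardization

Since $\|P\|$ may be as large as $d$, we bound the effect of standardization coordinate by coordinate.

**Lemma A.4.** $\max_j|(\Sigma^{1/2}\beta')_j-\theta_j|=O(n^{-1/3}\log n)$.

*Proof.* As $|P^{1/2}e_j|=1$, we have $e_j^\top P^{1/2}(\beta'-\beta)=O(n^{-1/3})$. Put $H=P(P+\kappa I)^{-1}$ and $H'=\Sigma(\Sigma+\kappa I)^{-1}$. From $\Sigma-P=(I-D^{-1})\Sigma+P(D-I)$ we obtain
$$H'-H=(I-H)(I-D^{-1})H'+H(D-I)(I-H').$$
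Because $|P^{1/2}e_j|=1$ and $|\Sigma^{1/2}\beta'|=|\theta|\le1$, both $|He_j|$ and $|H'\beta'|$ are $O(\min\{1,\kappa^{-1/2},\sqrt d/\kappa\})$. By (3),
$$|e_j^\top(\Sigma^{1/2}-P^{1/2})\beta'|\le O(n^{-1/3})\int_0^\infty\kappa^{-1/2}\min\{1,\kappa^{-1/2},\sqrt d/\kappa\}\,d\kappa.$$
The integral equals $4+\log d$. ∎

### A.5 Combination of the bounds

Before clipping, $\hat\theta_j=v_j^\top\hat\zeta$, where $v_j=\int A'^\top\hat Q(\kappa)e_j\,\nu(d\kappa)$. The vectors $v_j$ are independent of the third part of the sample. Decompose
$$\hat\theta_j-\theta_j=v_j^\top(\hat\zeta-\zeta)+\{v_j^\top\zeta-e_j^\top q(\Sigma)A'\zeta\}+e_j^\top\{\Sigma q(\Sigma)-\Sigma^{1/2}\}\beta'+\{(\Sigma^{1/2}\beta')_j-\theta_j\}.$$

We have $\|(\Sigma+\kappa I)^{-1/2}A'\|\le1$ and $|(\Sigma+\kappa I)^{-1/2}e_j|\le\kappa^{-1/2}$. By Lemma A.2 and Minkowski's inequality, $|v_j|$ has $L^p$ norm $O(V)$, and the second term has $L^p$ norm $O(Vn^{-1/2})$. Taking $p$ large and applying Lemma A.3, the first two terms are at most $Vn^{-c_1/2}$ for all $j$, with probability tending to one.

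Now $b'\asymp\omega$, so $\log(C'\kappa_0/b')=O(\log(e\gamma/\omega))$. For sufficiently small $c_0$, Lemma A.1 gives $V=O(n^{c_1/4})$. The first two terms, and by Lemma A.4 the fourth, are then $o(1/\log n)=o(\rho)$.

By Lemma A.1, the third term is $O(\sqrt\omega/K)=O(\sqrt\omega\log(e\gamma/\omega)/\log n)$. Clipping cannot increase the error and keeps it at most $2$. This proves Theorem 1. ∎

## B. Proof of the lower bound

We construct two Gaussian models that differ by an exchange of markers 2 and 3. All markers after the third are mixed by a random rotation, so that only their Gram matrix is informative. The main task is to compare the two laws of this matrix when the number $K$ of matching moments grows like $\log n$. Symbols introduced in this appendix, including $K$, are local to it.

### B.1 A second-moment bound

Let $g_1,\dots,g_m$ be independent $N(0,I_n)$ vectors, and put $D_i=g_ig_i^\top-I$. For $1\le K<m$, let $M$ be the average of $D_{i_1}\cdots D_{i_K}$ over all ordered $K$-tuples of distinct indices.

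**Lemma B.1.** *For every unit vector $\xi$,*
$$\mathrm E|M^\top\xi|^2\le2K\Big(\frac{n+2K}{m-K}\Big)^K.$$

*Proof.* For a unit vector $\xi'$, write
$$\xi^\top D_1\cdots D_K\xi'=\langle\mathcal T,D_1\otimes\dots\otimes D_K\rangle.$$
Here the tensor $\mathcal T$ has $\xi$ in slot $1$, $\xi'$ in slot $2K$, and identity matrices on the slot pairs $\{2,3\},\dots,\{2K-2,2K-1\}$.

Products with different index sets are uncorrelated, and $\mathrm E(D_1)_{ij}(D_1)_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Therefore
$$\mathrm E(\xi^\top M\xi')^2=\frac1{m(m-1)\cdots(m-K+1)}\sum_\sigma\langle\mathcal T,\sigma\mathcal T\rangle,$$
where $\sigma$ runs over the slot permutations that preserve the matching $\{1,2\},\dots,\{2K-1,2K\}$.

Let $\mathfrak m$ be the matching $\{2,3\},\dots,\{2K,1\}$. For a perfect matching $\mathfrak m'$, let $\operatorname{cyc}(\mathfrak m')$ count the cycles of $\mathfrak m\cup\mathfrak m'$. In $\langle\mathcal T,\sigma\mathcal T\rangle$, each closed loop of identity matrices contributes a factor $n$. Each open path contributes a factor of modulus at most one. The cycle through $\{2K,1\}$ is not a closed loop of identity matrices, so
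$$|\langle\mathcal T,\sigma\mathcal T\rangle|\le n^{\operatorname{cyc}(\sigma\mathfrak m)-1}.$$

The two fixed matchings together form a single cycle. A permutation preserving both is therefore determined by the image of slot $1$. So each $\mathfrak m'$ equals $\sigma\mathfrak m$ for at most $2K$ permutations $\sigma$. By Wick's formula,
$$\sum_{\mathfrak m'}n^{\operatorname{cyc}(\mathfrak m')}=\mathrm E|g_1|^{2K}=n(n+2)\cdots(n+2K-2).$$
Summing over $\xi'$ in an orthonormal basis gives the result. ∎

### B.2 Comparison of Gram matrices

Let $J$ be the $3\times3$ generator of rotations in coordinates 2 and 3.

**Lemma B.2.** *Let $\Gamma$ be symmetric with spectrum in $[\delta,2]$, where $\delta>0$. Let $H$ have three columns, and suppose that $H^\top\Gamma^\ell H$ is a multiple of $I_3$ for $0\le\ell<K$. Fix an $n\times3$ matrix $X_o$, and put*
$$Z_t=X_oe^{tJ}H^\top+\mathcal E\,\Gamma^{1/2},\qquad W_t=Z_tZ_t^\top+\sum_{i=1}^mg_ig_i^\top,$$
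*where $\mathcal E$ has independent standard normal entries and is independent of the $g_i$. Then*
$$d_{TV}(W_0,W_{\pi/2})\le\sqrt{2K/\delta}\ \|X_o\|_F\,\|H\|\,\Big(\frac{n+2K}{m-K}\Big)^{K/2}.$$

*Proof.* In an eigenbasis of $\Gamma$, the columns of $Z_t$ are $\mu_k(t)+\sqrt{\lambda_k}\,\epsilon_k$, with independent standard normal vectors $\epsilon_k$. For a purely imaginary symmetric matrix $\Theta$, put
$$\chi_t=\mathrm E\,e^{\operatorname{tr}(\Theta W_t)/2},\qquad\Xi_\lambda=\Theta(I-\lambda\Theta)^{-1},\qquad\Xi=\Xi_1.$$
Gaussian integration shows that $\chi_t$ depends on $t$ only through the factor $\exp(\frac12\sum_k\mu_k^\top\Xi_{\lambda_k}\mu_k)$. Hence
$$\dot\chi_t=\chi_t\sum_k\dot\mu_k^\top\Xi_{\lambda_k}\mu_k.$$

Iterating $\Xi_\lambda=\Xi+(\lambda-1)\Xi\,\Xi_\lambda$ gives
$$\Xi_\lambda=\sum_{\ell<K}(\lambda-1)^\ell\Xi^{\ell+1}+(\lambda-1)^K\Xi^K\Xi_\lambda.$$
The term with index $\ell<K$ contributes to $\dot\chi_t/\chi_t$ the amount
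$$\frac12\frac d{dt}\operatorname{tr}\big\{\Xi^{\ell+1}X_oe^{tJ}H^\top(\Gamma-I)^\ell He^{-tJ}X_o^\top\big\}.$$
This is zero by the hypothesis on $H$. Thus
$$\dot\chi_t=\chi_t\sum_k(\lambda_k-1)^K\dot\mu_k^\top\Xi^K\Xi_{\lambda_k}\mu_k.\tag{7}$$

Again by Gaussian integration, inserting $D_i$ in the expectation that defines $\chi_t$ produces the factor $(I-\Theta)^{-1}-I=\Xi$. Inserting $\epsilon_k$ produces the factor $\sqrt{\lambda_k}\,\Xi_{\lambda_k}\mu_k$. By independence of the columns, (7) becomes
$$\dot\chi_t=\mathrm E\big[e^{\operatorname{tr}(\Theta W_t)/2}U_t\big],\qquad U_t=\sum_k(\lambda_k-1)^K\lambda_k^{-1/2}\,\dot\mu_k^\top M\epsilon_k.$$

The variable $U_t$ does not depend on $\Theta$. Uniqueness of Fourier transforms therefore gives, for every Borel set $\mathcal A$,
$$\Pr(W_{\pi/2}\in\mathcal A)-\Pr(W_0\in\mathcal A)=\int_0^{\pi/2}\mathrm E[I(W_t\in\mathcal A)U_t]\,dt.$$
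As $\mathrm EU_t=0$, the integrand is at most $\|U_t\|_2/2$ in absolute value. Finally,
$$\mathrm EU_t^2\le\delta^{-1}\sum_k\mathrm E|M^\top\dot\mu_k|^2,\qquad\sum_k|\dot\mu_k|^2\le\|X_o\|_F^2\|H\|^2.$$
Lemma B.1 completes the proof. ∎

### B.3 Construction of the marker distributions

Replacing $b$ by $\min\{b,\log^2n\}$ shrinks the class and leaves $\rho$ unchanged. We may therefore assume $\omega\le\log^2n$. Put
$$h=\max\{1,\omega/4\},\qquad K=\Big\lceil\frac{C_\varepsilon\log n}{\log(e\gamma/\omega)}\Big\rceil,\qquad m=\Big\lfloor\frac{d-16K-3}h\Big\rfloor,\qquad s=\tfrac14\min\{\sqrt h,K\}.$$
Then $(m-K)/(n+2K)=(1-o(1))\gamma/h$. Since $\gamma\ge1+\varepsilon$, the ratio $\log(\gamma/h)/\log(e\gamma/\omega)$ is bounded below in terms of $\varepsilon$. For sufficiently large $C_\varepsilon$ and $n$, we therefore have
$$\Big(\frac{n+2K}{m-K}\Big)^K\le n^{-3},\qquad\frac sK\ge c_\varepsilon\rho,\qquad2h\le\frac23b.\tag{8}$$

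*A block with matching moments.* Let $L$ be the graph Laplacian of the cycle on $8K$ vertices. Put $u_i=K^{-1/2}\sin(\pi i/(2K))$ for $0\le i\le2K$, and $u_i=0$ elsewhere. Let $v$ be $u$ shifted by $4K$. These are nonnegative unit vectors, and
$$\sum_iu_i\ge\sqrt K,\qquad u^\top Lu\le5/K^2,\qquad u^\top L^\ell v=0\quad(0\le\ell\le2K+1).$$
The last property holds because their supports are at distance $2K+2$.

Put $\Psi=n^{-1}I+s^2L$ and $\Sigma_0=\Psi\oplus\Psi\oplus2I_3$. The spectrum of $\Sigma_0$ lies in $[1/n,2h]$. Since $u^\top\Psi u\le1$, we can choose an angle $\psi$ with $\cos^2\psi=1/(2-u^\top\Psi u)\ge1/2$. Let $F$ have the orthonormal columns
$$f_1=(u\cos\psi,\ 0,\ e_1\sin\psi),\quad f_2=(v\cos\psi,\ 0,\ e_2\sin\psi),\quad f_3=(0,\ v\cos\psi,\ e_3\sin\psi).$$
Then $F^\top\Sigma_0F=I_3$, and $F^\top\Sigma_0^\ell F$ is a multiple of $I_3$ for $\ell\le2K+1$.

For $y\sim N(0,\Sigma_0)$, put $x_o=F^\top y$. Given $x_o$, the component of $y$ orthogonal to $F$ has mean $Hx_o$ and covariance $\Gamma$, where
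$$H=\Sigma_0F-F,\qquad\Gamma=\Sigma_0-\Sigma_0FF^\top\Sigma_0.$$
On the orthogonal complement of $F$, the matrix $\Gamma$ is a Schur complement, so its spectrum lies in $[1/n,2h]$. Also $\|H\|^2\le2h$. For $\ell<K$, the matrix $H^\top\Gamma^\ell H$ is a polynomial in the matrices $F^\top\Sigma_0^kF$ with $k\le\ell+2$. It is therefore a multiple of $I_3$.

*The two models.* In model $t\in\{0,\pi/2\}$, generate each observation as follows.

1. Draw the first three markers $x_o\sim N(0,I_3)$.
2. Draw a vector with conditional law $N(He^{-tJ}x_o,\Gamma)$ on the orthogonal complement of $F$. Append $m$ independent $N(0,h)$ variables.
3. Map the result into $\mathbb R^{d-3}$ by a linear isometry $\mathcal V$, the same for all observations. This gives markers $4,\dots,d$.
4. Multiply all markers by $\sqrt{1-\bar a}$ and add independent $N(0,\bar aI_d)$ noise. Here $\bar a=0$ for part (a) of the theorem and $\bar a=(1+a)/2$ for part (b).
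5. Put $\log T=X_1+\epsilon$.

Model $\pi/2$ is model $0$ with markers 2 and 3 exchanged and one of their signs reversed.

Give $\mathcal V$ the uniform distribution on isometries. Let $X_o$ collect the vectors from step 1, and let $W$ be the $n\times n$ Gram matrix of the vectors from step 2. After averaging over $\mathcal V$, the data arise from $(X_o,W)$ through a Markov kernel that does not depend on $t$. Apply Lemma B.2 conditionally on $X_o$, with $\Gamma/h$, $H/\sqrt h$ and $\delta=1/(nh)$. By (8), the two averaged laws of the data are at total variation distance
$$O\big(n\sqrt{Kh}\;n^{-3/2}\big)=o(1).\tag{9}$$

### B.4 Separation of the scores

Let $\Sigma$ be the marker covariance matrix in model $0$, given $\mathcal V$. Put $a'=\bar a+(1-\bar a)/n$ and $s'=s\sqrt{1-\bar a}$. For every $\mathcal V$,
$$(\Sigma^{1/2})_{31}=0,\qquad(\Sigma^{1/2})_{21}=\cos^2\psi\;u^\top(a'I+s'^2L)^{1/2}v.$$

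Write $N=8K$. The entries of $e^{-tL}$ are nonnegative. For $t\ge N^2$, the Fourier expansion on the cycle shows that each entry is at least
$$N^{-1}\Big(1-2\sum_{k\ge1}e^{-16k^2}\Big)\ge\frac1{2N}.$$
Hence $u^\top e^{-tL}v\ge1/16$ for such $t$. Now use $\sqrt\lambda=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t\lambda})t^{-3/2}dt$ and $u^\top v=0$. Restricting the integral to $[N^2/s'^2,2N^2/s'^2]$ gives
$$-u^\top(a'I+s'^2L)^{1/2}v=\frac1{2\sqrt\pi}\int_0^\infty e^{-a't}\,u^\top e^{-ts'^2L}v\;t^{-3/2}dt\ \ge\ c'\,\frac{s'}N\,e^{-2a'N^2/s'^2},$$
with an absolute constant $c'>0$.

In part (a), $a'=1/n$ and $N/s'=O(\log n)$. In part (b), $N/s'$ is bounded, by (8). The exponential factor is bounded below in both cases. By (8), we obtain
$$|(\Sigma^{1/2})_{21}|\ge2c\rho\tag{10}$$
for a constant $c$ with the dependence stated in Theorem 2.

### B.5 Combination of the bounds

It remains to pass from $\Sigma$ to its correlation matrix $P$. The first three marker variances equal one. Before step 4, each other variance is a quadratic form in a uniformly distributed unit vector of $\mathbb R^{d-3}$. The matrix of this form has trace $d+O(hK)$ and norm at most $2h$. Chi-square concentration and a union bound show that, with probability $1-o(1)$ over $\mathcal V$, all variances equal
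$$1+O\big(\sqrt{h\log d/d}+hK/d\big)=1+O(n^{-1/3}).$$

For such $\mathcal V$, we have $\|P\|\le2h(1+o(1))\le b$, so both models belong to $\mathcal G(d,b)$. In part (b) we also have $\lambda_{\min}(P)\ge a$. Moreover,
$$\|P^{1/2}-\Sigma^{1/2}\|\le\|P-\Sigma\|^{1/2}=O(n^{-1/6}\log n)=o(\rho).$$

Since $\theta=P^{1/2}e_1/\sqrt2$, inequality (10) gives $|\theta_2|-|\theta_3|\ge c\rho$ in model $0$. Likewise, $|\theta_3|-|\theta_2|\ge c\rho$ in model $\pi/2$. A rule that orders these two scores is thus a test between the models. By (9), its average error probability is at least $1/2-o(1)$. The same bound therefore holds for some $t$ and some $\mathcal V$ with the above properties.

An estimator with maximum error below $c\rho/2$ orders the two scores correctly. This proves Theorem 2. ∎

## C. Proof of the inconsistency of ordinary shrinkage

Let $X_1=X_2$, and let $X_1,X_3,\dots,X_d$ be independent standard normal variables. Consider the uncensored models $Y=X_k$ for $k=1,\dots,d$. They belong to $\mathcal M(d,3)$ and have the same marker distribution, so they share the joint law of $(R,\lambda)$.

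In model $k$, the true score $\theta_k$ is $1/\sqrt2$ for $k\le2$ and $1$ for $k\ge3$. Up to a deterministic factor tending to one, its estimate is $f(R)_{kk}$, where
$$f(t)=t\{\lambda+(1-\lambda)t\}^{-1/2}.$$
The function $f$ is concave, with $f(0)=0$ and $f(1)=1$. Thus $0\le f(R)_{kk}\le1$, and uniform consistency would imply $d^{-1}\operatorname{tr}f(R)\to1$ in probability.

Since $R$ has trace $d$ and rank at most $n$, Jensen's inequality gives
$$d^{-1}\operatorname{tr}f(R)\le\{1+(1-\lambda)(\gamma-1)\}^{-1/2}.$$
As $\gamma\ge1+\varepsilon$, it follows that $(1-\lambda)\gamma\to0$ in probability. A second application of Jensen's inequality gives
$$f(R)_{11}\ge\{\lambda+(1-\lambda)(R^2)_{11}\}^{-1/2}.$$
Here $\mathrm E(R^2)_{11}=2+(d-2)/(n-1)=O(\gamma)$. Hence $f(R)_{11}\to1$ in probability, whereas $\theta_1=1/\sqrt2$ in the first model. This contradiction proves Proposition 4. ∎
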